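# A law of large numbers for two-dimensional greedy extended Kaczmarz methods with simple random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao and Li (arXiv:2506.16106) found that extended Kaczmarz methods solve Gaussian least-squares problems in a nearly constant multiple of $n$ iterations, and that two-dimensional steps roughly halve this multiple. One-step contraction bounds determine neither constant. We find the exact limit of the methods that use the largest residuals in a random sample of fixed size. Let $A$ be an $m\times n$ Gaussian matrix with $m/n\to\delta\in(0,\infty)$, and let $b$ come from a Gaussian solution and Gaussian noise. Each iteration uses $d$ rows and $d$ columns, chosen at random from the best $q$ in a sample of size $s$, where $s=q$ or $s\ge q+2$. We prove that the normalized error after $tn/d$ iterations converges in probability to a deterministic curve, uniformly for bounded $t$. The curve is the limit of an explicit recursion that involves neither $n$ nor $d$. Thus the two-dimensional method is asymptotically exactly twice as fast as the one-dimensional method with the same $s$ and $q$. The theorem includes the sampling Kaczmarz–Motzkin method with fixed $s\ge3$. Sample sizes that grow with $n$ are not covered.

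**Key words.** Extended Kaczmarz method; Two-dimensional; Simple random sampling; Mean-field limit; Relative entropy

**MSC codes.** 65F10; 65F20; 60B20; 60K35

## 1. Introduction

This paper concerns the number of iterations that extended Kaczmarz methods need for the least-squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$

Starting from $x_0=0$ and $z_0=b$, such a method picks a set $\mathcal I$ of rows and a set $\mathcal J$ of columns, and computes

$$x_{k+1}=x_k+(A^{(\mathcal I)})^\dagger(b-z_k-Ax_k)^{(\mathcal I)},\qquad z_{k+1}=z_k-A_{(\mathcal J)}A_{(\mathcal J)}^\dagger z_k.\tag{1.2}$$

The randomized extended Kaczmarz (REK) method [23] takes one row and one column, with the squared-norm probabilities of [18]. Wu's two-subspace method (TREK) [19] takes two of each, following [15]. Greedy methods choose by the size of the residual [2]. A cheap version inspects only a random sample, as in the sampling Kaczmarz–Motzkin (SKM) method [8] and the semi-randomized method of [14]. Zhang, Xiao and Li [22] combined these ideas in TSREKS, which uses the best two rows and the best two columns of simple random samples.

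Their Gaussian experiments are very regular. For $n$ between 1000 and 6000 and $m/n$ between 3.3 and 4, REK takes $31n$ to $35n$ iterations, TREK takes $16n$ to $17n$, and TSREKS takes $4n$ to $5n$ [22, Table 1]. This suggests that a whole run follows a deterministic curve, and that a two-dimensional method traverses it at double speed. The analysis in [22] invokes the law of large numbers within a single iteration and leads to upper bounds. We ask for a law of large numbers for the whole run.

For rules that ignore the residual, precise results are available. They include the exact mean square error of randomized Kaczmarz [1], a Volterra equation for stochastic gradient descent on random least-squares problems [16], and recent worst-case bounds [9, 21]. For SKM, Haddock and Ma [12] obtained refined one-step bounds and studied them on Gaussian systems. When $m/n$ is bounded, however, rows are reused and the residual depends on the earlier choices. Treating each sampled row as new then gives the wrong answer (Example 3.2).

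Mean-field theory handles such dependence for a fixed number of updates, each using a positive fraction of the data [3, 5, 10]. It also handles flows that such updates approximate path by path [6]. For spin glasses, Glauber dynamics and block updates are studied in [7, 11].

Greedy selection obstructs the pathwise approach. Roughly, two runs at squared distance $D$ have rankings that differ by $\sqrt D$. They choose different rows at a rate of order $\sqrt D$, and each such event adds a whole step to their difference. The resulting inequality $D'\le C\sqrt D$ gives no stability.

We prove the law of large numbers for Gaussian data and fixed sample sizes satisfying (2.1) below (Theorem 2.5). To our knowledge, this is the first exact limit in the regime $m\asymp n$ for a Kaczmarz method that selects a bounded number of rows by their residuals. The proof compares laws instead of paths. We show that the selections reveal little about $A$ beyond a bounded number of matrix–vector products, and that the mean-field recursion is stable in Hellinger distance, uniformly in its time step.

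Several tools are borrowed. They are Gaussian conditioning [3, 5], the bidiagonal model of a Gaussian matrix [17], and the relative entropy method [13, 20]. Entropy and large deviations were applied to disordered dynamics in [4, 11].

Section 2 describes the methods and the recursion, and proves the theorem from four lemmas. Section 3 gives examples, and Section 4 concludes. The lemmas are proved in the appendices.

We call the rows *side 1* and the columns *side 2*, and put

$$(n_1,n_2)=(m,n),\qquad(\delta_1,\delta_2)=(\delta,1),\qquad(\kappa_1,\kappa_2)=(1,1/\delta).$$

Thus $\kappa_e/\delta_e=1/\delta$ on both sides. The projection onto side $e$ is $P_e$, and $\kappa=\kappa_1P_1+\kappa_2P_2$. On $\mathbb R^{m+n}$ we use $\langle v,w\rangle=n^{-1}\sum_iv_iw_i$ and its norm $\|\cdot\|$. Vectors are multiplied entrywise. The Euclidean norm of a coefficient sequence $\alpha$ is $|\alpha|$, and $\alpha\cdot X=\sum_v\alpha_vX_v$.

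Positive constants $c,C$ may depend on the fixed parameters and on a time horizon $T$, but not on $n$ or on the step $h$ introduced below. We write $a\asymp a'$ for $ca\le a'\le Ca$. The symbol $o(1)$ denotes a quantity bounded, uniformly over iterations and indices, by a random variable that tends to zero in mean square as $n\to\infty$ with $h$ fixed.

## 2. The limit of extended Kaczmarz methods with simple random sampling

Throughout, $A$ has independent $N(0,1/n)$ entries, $m/n\to\delta\in(0,\infty)$, and

$$b=\theta_1\xi^{(1)}+Ax^\natural,\qquad x^\natural=\theta_2\xi^{(2)}.$$

Here $\xi^{(1)},\xi^{(2)}$ are standard normal vectors, independent of each other and of $A$, and $(\theta_1,\theta_2)\neq0$ is fixed.

### 2.1. The methods and their selection law

Fix integers satisfying

$$1\le d\le q,\qquad s_e=q\ \text{ or }\ s_e\ge q+2\quad(e=1,2).\tag{2.1}$$

**Algorithm 2.1** ($d$-dimensional extended Kaczmarz method with simple random sampling). For $k=0,1,\dots$:

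1. Draw $s_1$ distinct rows uniformly. Keep the $q$ with the largest $|(b-z_k-Ax_k)^{(i)}|/\|A^{(i)}\|_2$, breaking ties by index.
2. List these rows in uniformly random order. The first $d$ form $\mathcal I$.
3. Independently, form $\mathcal J$ in the same way from $s_2$ columns, using $|A_{(j)}^Tz_k|/\|A_{(j)}\|_2$.
4. Update by (1.2).

The choice $d=q=2$ is TSREKS with fixed sample sizes.

Let $\hat u_{k,i}$ be the increasing rank of index $i$ on its side $e$ at iteration $k$, divided by $n_e$. A given set of $q$ indices is kept exactly when it is sampled together with $s_e-q$ indices of lower rank. Hence a list $(i_1,\dots,i_q)$ of distinct indices has conditional probability

$$n_e^{-q}\big(\psi_e(\hat u_{k,i_1},\dots,\hat u_{k,i_q})+o(1)\big),\qquad \psi_e(u)=\binom{s_e}{q}\big(\min_ju_j\big)^{s_e-q}.\tag{2.2}$$

Index $i$ is used with conditional probability

$$\pi_{k,i}=\frac d{n_e}\big(\phi_e(\hat u_{k,i})+o(1)\big),\tag{2.3}$$

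where $\phi_e$ is the marginal of $\psi_e$. It is a nondecreasing probability density on $[0,1]$. By (2.1), $\sqrt{\psi_e}$ is Lipschitz, and therefore so is $\sqrt{\phi_e}$.

With probability tending to one, $\|A\|_2\le2+\sqrt\delta$, and all entries of $AA^T-I$ and $A^TA-\delta I$ are bounded by a deterministic $o(1)$. We let $\mathbb P$ and $\mathbb E$ refer to the algorithm conditioned on this event. The proof uses the selection rule only through (2.2). It therefore also covers squared-norm selection of $d$ distinct indices, as in REK and TREK, with $q=d$ and $\psi_e\equiv1$.

Write $x_k=A^Ty_{k,1}$ and $z_k=b-Ay_{k,2}$, with $y_k=(y_{k,1},y_{k,2})$ and $y_0=0$. The two residuals form the vector

$$R_k=(b-z_k-Ax_k,\ A^Tz_k)=\mathbb Ab+\mathbb By_k,\qquad \mathbb A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\quad\mathbb B=\mathbb AP_2-\mathbb A^2.$$

Let $S_k$ be the set of the $2d$ indices used at iteration $k$. Their Gram matrices are nearly scalar. Thus $y_{k+1}-y_k$ is supported on $S_k$, and

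$$\|y_{k+1}-y_k-\kappa R_k1_{S_k}\|\le o(1)\|R_k1_{S_k}\|.\tag{2.4}$$

The $o(1)$ terms in (2.2)–(2.4) have deterministic bounds.

### 2.2. The limiting recursion

Fix a small $h>0$ and put $t_l=lh$. Side 2 is *active* at every step $l\ge0$, and side 1 is active when $t_l\ge\sqrt h$. The delay is needed because the row residual starts at zero.

We first replace $\mathbb A$ by a deterministic matrix. Create a *chain* $(a,e)$, born at time $a$, for $a=-1$ and $e=1,2$, and also whenever side $e$ is active at step $a\ge0$. Its *nodes* are $(a,e,j)$ with depth $j\ge0$. The root $(a,e,0)$ lies on side $e$, and sides alternate along the chain. We denote the coordinate vector of the root by $\mathbf 1_{a,e}$.

The symmetric matrix $J$ joins consecutive nodes of a chain with weight $\sqrt{\delta_{e'}}$, where $e'$ is the side of the deeper node. Its other entries vanish. Put

$$B=JP_2-J^2,\qquad\beta=\theta_1\sqrt\delta\,\mathbf 1_{-1,1}+\theta_2J\mathbf 1_{-1,2},\qquad V_l=\{(a,e,j):a<l,\ j\le2(l-a)\}.$$

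Next, a typical index on side $e$ is described by a probability space $(\Omega_e,\mu_e)$. Let $\mu=\delta_1\mu_1+\delta_2\mu_2$ on the disjoint union. Each node $v$ receives a function $X_v$ supported on its side $e$. All nodes except the roots with $a\ge0$ are called *Gaussian*. For them, $X_v=\xi_v/\sqrt{\delta_e}$, where $\xi_v$ is standard normal and independent of everything introduced earlier.

**Algorithm 2.2** (mean-field recursion). Set $\gamma_0=0$ and introduce the variables of $V_0$. For $l=0,1,\dots$:

1. Set $\rho_l=J\beta+B\gamma_l$ and $r_l=\rho_l\cdot X$.
2. On each active side $e$, let $F_{l,e}$ be the distribution function of $|r_l|$ under $\mu_e$. Put $u_l=F_{l,e}(|r_l|)$. Draw $N_l\in\{0,1\}$ with conditional mean $\Lambda_l=h\phi_e(u_l)/\delta_e$.
3. On each active side, with $X=(X_v)_{v\in V_l}$, compute
$$p_{l,e}=\frac1\delta\int_{\Omega_e}\phi_e(u_l)r_lX\,d\mu,\qquad\sigma_{l,e}^2=\frac{\kappa_e}\delta\int_{\Omega_e}\phi_e(u_l)r_l^2\,d\mu-h|p_{l,e}|^2,$$
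with $\sigma_{l,e}>0$. Define the function $X_{l,e}$ of the new root by
$$\kappa_eP_er_lN_l=h\,p_{l,e}\cdot X+\sqrt h\,\sigma_{l,e}X_{l,e}.\tag{2.5}$$
4. Set $\gamma_{l+1}=\gamma_l+\sum_{e\text{ active}}(hp_{l,e}+\sqrt h\,\sigma_{l,e}\mathbf 1_{l,e})$. Introduce the Gaussian variables of $V_{l+1}\setminus V_l$.

Equation (2.5) is a Gram–Schmidt step, so the $X_v$ are orthonormal in $L^2(\mu)$. The sequence $\gamma_l$ represents $y_k$, and $\rho_l$ represents $R_k$. Write $\nu_{l,e}=|P_e\rho_l|$. From now on $h$ is sufficiently small and $t_l\le T+1$. The first lemma is proved in Appendix A.

**Lemma 2.1.** *The recursion is well defined, and the following hold.*

*(a) $|\gamma_l-\gamma_{l'}|^2\le C|t_l-t_{l'}|$, $\nu_{l,1}^2\asymp t_l$ and $\nu_{l,2}\asymp1$. On an active side, $|p_{l,e}|\le C\nu_{l,e}$ and $\sigma_{l,e}\asymp\nu_{l,e}$.*

*(b) On an active side, $F_{l,e}$ has a density bounded at $x>0$ by $C\min\{t_l^{-1/2},x^{-1}\}$.*

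### 2.3. Reading the recursion off a run

Divide a run of Algorithm 2.1 into *windows* of $L=\lfloor hn/d\rfloor$ iterations. Let $N_l\in\{0,1\}^{m+n}$ now mark the indices on active sides that are used in window $l$. We construct orthonormal vectors $\hat X_v$, each supported on the side of $v$, and vectors $\xi_v$ for the Gaussian nodes.

*Initial roots.* Take $\xi_v=\xi^{(e)}$ and $\hat X_v=\xi_v/\|\xi_v\|$.

*Expanding a node.* Let $v'$ be the child of $v$. Consider the span of the vectors $\hat X_w$ of the already expanded nodes on the side of $v'$. In $\mathbb A\hat X_v$, replace the component in this span by that of an independent standard normal vector. Call the result $\xi_{v'}$. Let $\hat X_{v'}$ be its normalized component orthogonal to all existing $\hat X_w$. Expanding the deepest node of both initial chains twice produces $V_0$.

*Records.* Let $[x]$ be the nearest point to $x$ in $(\log n)^{-1}\mathbb Z\cap[-\log n,\log n]$. The *record* of index $i$ at time $l$ consists of $N_{a,i}$ for $a<l$, and of $[\xi_{v,i}]$ for the Gaussian nodes $v\in V_l$ on its side. There are $(\log n)^{O(1)}$ possible records for fixed $h$.

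The functions $X_v,r_l,u_l,\Lambda_l$ of Algorithm 2.2 are given by formulas in the normal variables and the $N_a$. Evaluate these formulas at each record. From now on the same letters denote the resulting vectors, except under an integral sign. Their entries are $O(\log n)$ for fixed $h$.

*New roots.* After window $l$, perform on each active side the Gram–Schmidt step

$$\kappa_eP_er_lN_l=h\,\hat p_{l,e}\cdot\hat X+\sqrt h\,\hat\sigma_{l,e}\hat X_{l,e},\qquad\hat\sigma_{l,e}\ge0.\tag{2.6}$$

Then expand the deepest node of every chain twice, which produces $V_{l+1}$. Whenever a Gram–Schmidt remainder vanishes, choose the new unit vector by a fixed rule.

Let $\hat\mu_{l,e}$ be the empirical distribution of the records on side $e$. Let $\mu^n_{l,e}$ be the distribution obtained by feeding rounded normal variables into Algorithm 2.2, keeping its coefficients and distribution functions unchanged. We measure the discrepancy by

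$$H_l^2=\sum_e\sum_{\text{records }\omega}\Big(\sqrt{\hat\mu_{l,e}(\omega)}-\sqrt{\mu^n_{l,e}(\omega)}\Big)^2,$$

$$G_l^2=\sum_{v\in V_l\text{ Gaussian}}\Big(\|\xi_v-\sqrt{\delta_{e(v)}}\,\hat X_v\|^2+\|\xi_v-[\xi_v]\|^2\Big),$$

where $e(v)$ is the side of $v$. Both quantities are nondecreasing in $l$, and $H_l\le2$.

Finally, fix numbers $h\le\varepsilon_0\le\varepsilon_1\le\dots\le1$ and define a reference law $\mathbb Q$. Under $\mathbb Q$, the matrix is unconditioned. On an active side, $N_{l,i}$ indicates that an independent Poisson variable with mean

$$\lambda_{l,i}=h\big(\phi_e(u_{l,i})+\varepsilon_l\big)/\delta_e$$

is nonzero. Let $n\mathcal K_l$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, restricted to $A$, $\xi^{(1)}$, $\xi^{(2)}$, the auxiliary normal vectors, and $N_0,\dots,N_{l-1}$. These variables determine everything constructed up to $V_l$. Only the conditioning on $A$ contributes at $l=0$, so $\mathcal K_0=o(1)$.

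### 2.4. The law of large numbers

We need three more lemmas, proved in Appendices B, C and D. Their constants do not depend on the $\varepsilon_l$.

**Lemma 2.2.** *(a) If $\alpha$ is supported on the nodes expanded in producing $V_l$, then*

$$\|\mathbb A(\alpha\cdot\hat X)-(J\alpha)\cdot\hat X\|\le\sqrt2\,G_l|\alpha|.$$

*(b) $\mathbb EG_l^2\le C\mathcal K_l+o(1)$ and $\mathbb EH_l^2\le C(\mathcal K_l+\varepsilon_l)+o(1)$. In particular, $G_0=o(1)$.*

**Lemma 2.3.** *There are random variables $W_l\ge G_l$, nondecreasing in $l$, with*

$$\mathbb EW_l^2\le C\big(\sqrt h+\mathbb EG_l^2+\mathbb EH_l^2\big)+o(1),$$

*such that $\|y_k-\gamma_l\cdot\hat X\|\le CW_l+o(1)$ for every $k$ in window $l$. If $t_l\ge\sqrt h$, then also $\|\hat u_k-u_l\|\le CW_l+o(1)$.*

**Lemma 2.4.** *With the maximum taken over the iterations and active sides of window $l$,*

$$\mathcal K_{l+1}\le\mathcal K_l+Ch\log(2/\varepsilon_l)\Big(\varepsilon_l+\max_{k,e}\mathbb E\|P_e(\hat u_k-u_l)\|^2\Big)+o(1).$$

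For $k=\lfloor tn/d\rfloor$ and $l=\lfloor t/h\rfloor$, define

$$\Phi_n(t)=\big(\|x_k-x^\natural\|,\ \|x_k\|,\ \|z_k\|,\ \|b-z_k-Ax_k\|,\ \|A^Tz_k\|\big),$$

$$\Phi^h(t)=\big(|JP_1\gamma_l-\theta_2\mathbf 1_{-1,2}|,\ |JP_1\gamma_l|,\ |\beta-JP_2\gamma_l|,\ \nu_{l,1},\ \nu_{l,2}\big).$$

**Theorem 2.5.** *Let $A$ and $b$ be Gaussian as above, with $m/n\to\delta\in(0,\infty)$, and let $d,q,s_1,s_2$ be fixed and satisfy (2.1). There is a continuous deterministic function $\Phi=(\Phi_1,\dots,\Phi_5)$ such that, for every $T<\infty$,*

$$\sup_{0\le t\le T}|\Phi_n(t)-\Phi(t)|\longrightarrow0\quad\text{in probability}.$$

*It is determined by Algorithm 2.2, in the sense that $\sup_{t\le T}|\Phi^h(t)-\Phi(t)|\le Ch^c$ for small $h$. In particular, $\Phi$ depends on $\delta,\theta_1,\theta_2,\phi_1,\phi_2$, but not on $d$.*

*Proof.* Take $\varepsilon_l=h^{\exp(-\Gamma t_l)/4}$, with $\Gamma$ chosen below. For small $h$, we have $\varepsilon_l\le1/2$ and

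$$\varepsilon_{l+1}-\varepsilon_l\ge\tfrac12\Gamma h\,\varepsilon_l\log(1/\varepsilon_l).\tag{2.7}$$

We claim that $\bar{\mathcal K}_l:=\limsup_n\mathcal K_l\le\varepsilon_l$. Since ranks are bounded, Lemma 2.4 gives

$$\bar{\mathcal K}_l\le C\sqrt h\log(2/h)\le h^{1/4}\le\varepsilon_l\qquad\text{when }t_l\le\sqrt h+h.$$

Now suppose that $t_l\ge\sqrt h$ and the claim holds at $l$. Lemmas 2.2 and 2.3 give $\limsup_n\mathbb EW_l^2\le C\varepsilon_l$. Lemma 2.4 then gives

$$\bar{\mathcal K}_{l+1}\le\varepsilon_l+C_1h\,\varepsilon_l\log(1/\varepsilon_l),$$

where $C_1$ does not depend on $\Gamma$. With $\Gamma=2C_1$, (2.7) completes the induction. Consequently $\limsup_n\mathbb EW_l^2\le Ch^{2c}$ for some $c>0$ and all the windows considered.

Since $G_0=o(1)$, the vectors $x^\natural$, $b$ and $\mathbb Ab$ have coordinates $\theta_2\mathbf 1_{-1,2}$, $\beta$ and $J\beta$ in the basis $\hat X$, up to $o(1)$. Both $\gamma_l$ and $J\gamma_l$ are supported on expanded nodes. Lemmas 2.2(a) and 2.3 therefore show that, throughout window $l$, the five norms in $\Phi_n$ differ from $\Phi^h(t_l)$ by at most $CW_l+o(1)$.

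For large $n$, the window containing $\lfloor tn/d\rfloor$ differs from $\lfloor t/h\rfloor$ by at most one. By Lemma 2.1(a) and the monotonicity of $W_l$,

$$\limsup_n\mathbb E\sup_{t\le T}|\Phi_n(t)-\Phi^h(t)|\le Ch^c.\tag{2.8}$$

The function $\Phi_n$ does not depend on $h$. Hence (2.8) implies $\sup_{t\le T}|\Phi^h-\Phi^{h'}|\le C(h^c+h'^c)$. Thus $\Phi^h$ has a locally uniform limit $\Phi$, which is continuous by Lemma 2.1(a). Letting $h\to0$ in (2.8) proves convergence under $\mathbb P$. The conditioning event has probability tending to one, so convergence also holds without conditioning. ∎

We now apply the theorem to the Gaussian test problem of [22]. Let $x_\star=A^\dagger b$ and $\mathrm{RSE}_k=\|x_k-x_\star\|^2/\|x_\star\|^2$. Let $\mathrm{IT}(\mathrm{tol})$ be the first $k$ with $\mathrm{RSE}_k\le\mathrm{tol}$.

**Corollary 2.6.** *Assume (2.1) and $\delta\ne1$. Let $b=Ax^\natural+b_\perp$, where $x^\natural$ is standard normal and independent of $A$, and $b_\perp$ is any vector with $A^Tb_\perp=0$. Then $\mathrm{RSE}_{\lfloor tn/d\rfloor}$ converges in probability, uniformly for bounded $t$, to*

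$$\mathcal R(t)=\frac{\Phi_1(t)^2-(1-\delta)_+}{\min\{1,\delta\}},$$

*where $\Phi$ is taken with $(\theta_1,\theta_2)=(0,1)$. For all but countably many $\mathrm{tol}\in(0,1)$,*

$$\frac{\mathrm{IT}(\mathrm{tol})}n\longrightarrow\frac{t(\mathrm{tol})}d\quad\text{in probability},\qquad t(\mathrm{tol})=\min\{t:\mathcal R(t)\le\mathrm{tol}\}\in(0,\infty).$$

*Proof.* The vector $b_\perp$ shifts every $z_k$ and changes nothing else, so assume $b_\perp=0$. Then $x_\star$ is the projection of $x^\natural$ onto the row space, which contains $x_k$. Moreover, $\|x_\star\|^2\to\min\{1,\delta\}$ and $\|x^\natural-x_\star\|^2\to(1-\delta)_+$. The first assertion follows from Theorem 2.5.

We show that $\mathcal R(t)\to0$. Since $\delta\ne1$, the nonzero singular values of $A$ are at least $c$ with probability tending to one [17]. By (2.3) and Chebyshev's sum inequality, the conditional expectation $\mathbb E_k$ given the past satisfies

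$$\mathbb E_k\|P_eR_k1_{S_k}\|^2\ge(c/n)\|P_eR_k\|^2.$$

Hence $\mathbb E_k\|z_{k+1}\|^2\le(1-c/n)\|z_k\|^2$. For $w_k=x_k-x_\star$, orthogonality in (1.2) gives

$$\|w_{k+1}\|^2\le\|w_k\|^2-\tfrac12\|(Aw_k)1_{\mathcal I}\|^2+2\|z_k1_{\mathcal I}\|^2.$$

Since $P_1R_k=-Aw_k-z_k$ and $\pi_{k,i}\le C/n$, it follows that

$$\mathbb E_k\|w_{k+1}\|^2\le(1-c/n)\|w_k\|^2+(C/n)\|z_k\|^2.$$

Thus $\mathcal R$ decays exponentially.

The function $t(\cdot)$ is monotone, so it has at most countably many discontinuities. At a continuity point, uniform convergence gives convergence of the hitting times. ∎

## 3. Examples

The examples are analytic; no numerical experiments are reported.

**Example 3.1** (two dimensions against one). Take $q=2$ and fixed $s_1,s_2\ge4$. For $d=2$, Algorithm 2.1 is TSREKS. For $d=1$, it uses one of the two best sampled rows and one of the two best sampled columns, chosen at random. In the setting of Corollary 2.6, the ratio of their iteration counts tends to $1/2$ in probability. The same holds for TREK against REK. Thus, to leading order, projecting onto two hyperplanes at once is worth exactly two successive projections, although the second index is chosen from an outdated residual.

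**Example 3.2** (SKM). Take $(\theta_1,\theta_2)=(1,0)$, $\delta<1$, $d=q=1$ and $s_2=s\ge3$. Then $z_k$ is the error of SKM on a consistent overdetermined system with matrix $A^T$. Its squared norm converges to $\Phi_3(t)^2$.

If every sampled row were new, the limit would be $\delta\exp(-g_st/\delta)$. Here $g_s$ is the expected maximum of $s$ independent squared standard normals, so this expression tends to zero as $s\to\infty$ for each $t>0$. In the actual run, $z_0-z_k$ lies in the span of at most $tn$ columns of $A$. A chi-square tail bound and a union bound over these spans give

$$\Phi_3(t)^2\ge\delta-C_0t\log(e/t)\qquad(0<t\le1),$$

with an absolute constant $C_0$. The independent-row prediction is therefore wrong for small fixed $t$ and large $s$.

**Example 3.3** (uniform selection). Take $\phi_2\equiv1$ and $(\theta_1,\theta_2)=(0,1)$. The column part of the recursion becomes

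$$P_2\rho_{l+1}=(I-hJ^2/\delta)P_2\rho_l-\delta^{-1}\sqrt{h(1-h)}\,\nu_{l,2}J^2\mathbf 1_{l,2}.$$

Different chains are orthogonal. Taking squared norms and letting $h\to0$ gives

$$\Phi_5(t)^2=K(t)+\delta^{-2}\int_0^tK(t-t')\Phi_5(t')^2\,dt',\qquad K(t)=\int\lambda^2e^{-2\lambda t/\delta}\,d\mathrm{MP}(\lambda),$$

where $\mathrm{MP}$ is the limiting spectral law of $A^TA$. So without greedy selection, the limit reduces to a Volterra equation of the type found in [16].

## 4. Conclusions

For Gaussian data with $m\asymp n$, and fixed sample sizes satisfying (2.1), we have shown the following.

- The error and residual norms of the sampled greedy extended Kaczmarz method follow deterministic curves, given by the limit of Algorithm 2.2.
- For a given selection profile, the dimension $d$ of the projection multiplies the speed by exactly $d$.
- For $\delta\ne1$, the iteration count on the Gaussian test problem of [22], divided by $n$, converges for all but countably many tolerances.

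In [22] the sample is a fixed fraction of the rows and columns. That scaling, and the fully greedy rule, remain open, because our constants depend on the bounds and Lipschitz constants of $\psi_e$. The case $s_e=q+1$ is also not covered.

## Appendix A. Proof of Lemma 2.1

The estimates below hold as long as the recursion is defined, and they show that it can be continued.

Bessel's inequality gives $|p_{l,e}|\le C\nu_{l,e}$. Both $\phi_e(u_l)$ and $r_l^2$ are nondecreasing functions of $|r_l|$, and $u_l$ is stochastically at least uniform. Hence $\int_{\Omega_e}\phi_e(u_l)r_l^2\,d\mu\ge\nu_{l,e}^2$. This gives $\sigma_{l,e}\asymp\nu_{l,e}$ for small $h$.

The new roots are orthogonal to the earlier coordinates, so

$$|\gamma_{l+1}|^2\le|\gamma_l|^2+Ch(1+|\gamma_l|^2).$$

Thus $\gamma_l,\rho_l,p_{l,e},\sigma_{l,e}$ are bounded, and $|\gamma_l-\gamma_{l'}|^2\le C|t_l-t_{l'}|$. Since $J\beta$ lies on side 2, we also get $\nu_{l,1}^2\le Ct_l$.

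The part of $P_2\rho_{l+1}$ on the chains born before $l$ is $P_2\rho_l-hJ^2p_{l,2}$. Therefore $\nu_{l+1,2}\ge(1-Ch)\nu_{l,2}$. As $J\beta\neq0$, this proves $\nu_{l,2}\asymp1$.

For $0\le l'<l$, put $\Delta=t_l-t_{l'}$, and let $\Pi$ project onto the chains born at $l'$ or later. It commutes with $B$, and $\Pi p_{a,e}=0$ for $a\le l'$. Hence

$$\gamma_l=\sum_{0\le a<l}\sum_{e\text{ active}}\sqrt h\,\sigma_{a,e}\mathbf 1_{a,e}+\gamma_l',\qquad|\Pi\gamma_l'|\le C\Delta.\tag{A.1}$$

The vector $B\mathbf 1_{a,2}$ has entries $\sqrt\delta$ and $-\sqrt\delta$ at depths 1 and 2, which lie on opposite sides. By (A.1), the Gaussian coordinates of $\Pi\rho_l$ on either side have norm at least $c\sqrt\Delta-C\Delta$. Also $|\Pi\rho_l|\le C\sqrt\Delta$. Take $\Delta\asymp\min\{t_l,\Delta_0\}$, with $\Delta_0$ a small constant. This gives $\nu_{l,1}^2\ge ct_l$ and proves (a).

For (b), the case $l=0$ is immediate because $r_0$ is a nondegenerate normal variable on side 2. Let $l\ge1$, and fix a side and values $\mathbf n=(\mathbf n_a)_{a<l}$ of the $N_a$, with $\mathbf n_a=0$ at inactive steps. Then $r_l$ is a linear form in the $\xi_v$. Let $\varsigma_{\mathbf n}$ be the norm of its coefficient vector.

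Suppose that $\mathbf n_a=0$ for $l'<a<l$. Let $\nabla$ differentiate in the normal variables of the chains born at $l'$ or later. The roots born at $a\le l'$ have zero gradient. For later roots, (2.5) gives $X_{a,e}=-\sqrt h\,p_{a,e}\cdot X/\sigma_{a,e}$, so

$$|\nabla X_{a,e}|^2\le Ch\Big(1+\sum_{a'<a}|\nabla X_{a',e}|^2\Big).$$

These squared gradients therefore sum to at most $C\Delta$. The roots contribute at most $|\Pi\rho_l|\sqrt{C\Delta}\le C\Delta$ to $\nabla r_l$, and so $\varsigma_{\mathbf n}\ge c\sqrt\Delta-C\Delta$. Let $a_*$ be the last $a$ with $\mathbf n_a=1$, or $0$ if there is none. Choosing $l'\ge a_*$ suitably gives

$$\varsigma_{\mathbf n}^2\ge c\min\{t_l-t_{a_*},\Delta_0\}.$$

On the event $N=\mathbf n$, the joint density of the $\xi_v$ is at most $(Ch)^{\sum_a\mathbf n_a}$ times the standard normal density. Thus the density of $|r_l|$ at $x$ is at most

$$C\sum_{\mathbf n}(Ch)^{\sum_a\mathbf n_a}\min\{\varsigma_{\mathbf n}^{-1},x^{-1}\}.$$

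The weights sum to at most $(1+Ch)^l\le C$, which gives the bound $C/x$. Grouping the terms by $a_*$ gives the bound $Ct_l^{-1/2}+C\sum_{a<l}h(t_l-t_a)^{-1/2}\le Ct_l^{-1/2}$. ∎

## Appendix B. Proof of Lemma 2.2

Split $\xi_v=\xi_v^\parallel+\xi_v^\perp$ along and orthogonal to the vectors that existed before $v$. Then

$$\|\xi_v-\sqrt{\delta_{e(v)}}\,\hat X_v\|^2=\|\xi_v^\parallel\|^2+\big(\|\xi_v^\perp\|-\sqrt{\delta_{e(v)}}\big)^2.\tag{B.1}$$

If $v$ is expanded, $\mathbb A\hat X_v$ lies in the span of the constructed vectors. Consider the symmetric coefficient $\langle\hat X_w,\mathbb A\hat X_v\rangle$, where $v$ is the first of the two nodes to be expanded and $v'$ is its child. There are three cases:

- If $w=v'$, it equals $\|\xi_{v'}^\perp\|$.
- If $w$ existed when $v$ was expanded, it equals $\langle\hat X_w,\xi_{v'}\rangle$.
- Otherwise it is zero.

By (B.1), the squared differences between these coefficients and the entries of $J$ sum to at most $2G_l^2$. This proves (a).

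Under $\mathbb Q$, each vector multiplied by $\mathbb A$ is a function of earlier products and of randomness independent of $A$. Conditionally on these, the block of $A$ orthogonal on both sides to the expanded vectors still has independent $N(0,1/n)$ coordinates. This follows by induction, because each expansion reveals one row or column of that block in a basis determined by the past. Hence every $\xi_v$ is a standard normal vector, independent of everything constructed before it.

In (B.1), $n\|\xi_v^\parallel\|^2$ is chi-square with a bounded number of degrees of freedom. The variable $\sqrt n\,\|\xi_v^\perp\|$ has Gaussian concentration about $\sqrt{n\delta_{e(v)}}+o(\sqrt n)$. For a scalar standard normal $\xi$, the mean of $\exp((\xi-[\xi])^2/4)$ tends to one. Hölder's inequality and successive conditioning give $\mathbb E_{\mathbb Q}\exp(cnG_l^2)=e^{o(n)}$, with $c$ absolute. The bound on $\mathbb EG_l^2$ follows from the entropy inequality

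$$\mathbb Ef\le n\mathcal K_l+\log\mathbb E_{\mathbb Q}e^f.\tag{B.2}$$

Under $\mathbb Q$, the records on side $e$ are independent with a common law $\tilde\mu_{l,e}$. There are $e^{o(n)}$ possible empirical distributions. Each such distribution $\hat\mu$ has probability at most $\exp(-n_e\mathrm{KL}(\hat\mu\|\tilde\mu_{l,e}))$, where $\mathrm{KL}$ is relative entropy. By (B.2),

$$\mathbb E\,\mathrm{KL}(\hat\mu_{l,e}\|\tilde\mu_{l,e})\le C\mathcal K_l+o(1).$$

Coupling the $N_a$ one at a time shows that $\tilde\mu_{l,e}$ and $\mu^n_{l,e}$ have total variation distance at most $C\sum_{a<l}(h\varepsilon_a+h^2)\le C\varepsilon_l$. Squared Hellinger distance is bounded both by relative entropy and by twice the total variation distance. The triangle inequality now gives the bound on $\mathbb EH_l^2$. ∎

## Appendix C. Proof of Lemma 2.3

In this appendix, estimates hold up to an additive $o(1)$, which we omit.

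Put $\tau_l=t_l+\sqrt h$. By Lemma 2.1(a), $\nu_{l,e}\ge c\sqrt{\tau_l}$ on an active side. For $k$ in window $l$, let $N_{(k)}\le N_l$ mark the active indices used earlier in that window, and put

$$c_k=\sum_{a<l}\kappa r_aN_a+\kappa r_lN_{(k)}=\gamma_l\cdot X+\kappa r_lN_{(k)}.$$

Let $\chi_l$ be the norm of the map $\alpha\mapsto\alpha\cdot(X-\hat X)$ on $\mathbb R^{V_l}$. Define

$$\begin{aligned}
Z_l&=h^{1/4}+G_l+H_l,\\
Y_l&=\max_{a\le l}\ \max_{k\text{ in window }a}\tau_a^{-1/2}\|y_k-c_k\|,\\
E_l&=\|\rho_l\cdot(X-\hat X)\|+\|\gamma_l\cdot(X-\hat X)\|,\\
D_l&=\sqrt{\tau_l}\,(Y_l+Z_l)+E_l,\qquad W_l=\max_{a\le l}\tau_a^{-1/2}D_a.
\end{aligned}$$

Note that $\sqrt h\le D_l$ and $\big|\|P_er_l\|-\nu_{l,e}\big|\le E_l$.

For a function $f$ of the record, the Cauchy–Schwarz inequality gives

$$\Big|\int f\,d\hat\mu_{l,e}-\int f\,d\mu^n_{l,e}\Big|\le H_l\big(\|f\|_{L^2(\hat\mu_{l,e})}+\|f\|_{L^2(\mu^n_{l,e})}\big).\tag{C.1}$$

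If $f$ is continuous in the normal variables and has at most quadratic growth, dominated convergence gives $\int f\,d\mu^n_{l,e}\to\int f\,d\mu_e$. Since $F_{l,e}$ is continuous and second moments are bounded, the distribution function of $|r_l|$ under $\mu^n_{l,e}$ converges to $F_{l,e}$ uniformly, even with the weight $1+x$.

**Step 1: residuals.** On the active sides, put $\bar\Lambda_l=\sum_k\pi_k(1-N_{(k)})$, summed over window $l$. Then $0\le\bar\Lambda_l\le Ch$. If a vector $w$ is known at the start of the window, $\langle w,N_l-\bar\Lambda_l\rangle$ is a sum of martingale differences with total variance at most $C\|w\|^2/n$. Thus $N_l$ may be replaced by $\bar\Lambda_l$ in inner products with $P_er_l^2$ and with $r_l\hat X_v$. In particular,

$$\|r_lN_l\|+\sqrt h\,|\hat p_{l,e}|\le C\sqrt h\,\|r_l\|\le CD_l.\tag{C.2}$$

For $k$ in window $l$, it follows that

$$\|y_k-\gamma_l\cdot\hat X\|\le CD_l,\qquad\|R_k-r_l\|\le CD_l.\tag{C.3}$$

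The second estimate uses the first, together with Lemma 2.2(a), $|\gamma_l|\le C\sqrt{\tau_l}$ and $G_0=o(1)$.

**Step 2: ranks.** Fix an active side $e$, and abbreviate $F=F_{l,e}$ and $\nu=\nu_{l,e}$. Let $\hat F$ be the empirical distribution function of $w_i=|r_{l,i}|$ on this side. Apply (C.1) to the indicator of $\{|r_l|>x\}$ and use Chebyshev's inequality. This gives

$$\sup_x|\hat F(x)-F(x)|\le2H_l,\qquad\sup_{x\ge0}x|\hat F(x)-F(x)|\le C(\nu H_l+E_l).$$

The ranks $\hat u_k$ are those of a vector $w'$ with entries $(1+o(1))|R_{k,i}|$. By (C.3), $\|w'-w\|\le CD_l$. Let $w''$ be the rearrangement of $w$ in the order of these ranks. The rearrangement inequality gives $\|w''-w'\|\le\|w-w'\|$, so $\|w''-w\|\le CD_l$. Moreover,

$$\hat F(w_i''-)\le\hat u_{k,i}\le\hat F(w_i''),\qquad u_{l,i}=F(w_i).$$

By Lemma 2.1(b), for $x,x'\ge0$,

$$|F(x)-F(x')|\le Ct_l^{-1/2}|x-x'|,\qquad x|F(x)-F(x')|\le C|x-x'|.$$

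For the second bound, use the density estimate if $x'\ge x/2$, and $x\le2|x-x'|$ otherwise. Compare $\hat u_{k,i}$ and $u_{l,i}$ through $F(w_i'')$, and use $w_i\le w_i''+|w_i-w_i''|$. We obtain

$$\|P_e(\hat u_k-u_l)\|\le C(H_l+t_l^{-1/2}D_l),\qquad\|P_e(\hat u_k-u_l)r_l\|\le C(\nu H_l+D_l).\tag{C.4}$$

Estimates (C.3) and (C.4) give the two pathwise assertions of the lemma. It remains to bound $\mathbb EW_l^2$.

**Step 3: coefficients.** Put $U=\nu H_l+D_l$. By (2.3), (C.2), (C.4) and the Lipschitz continuity of $\phi_e$,

$$\|P_e(\bar\Lambda_l-\Lambda_l)r_l\|\le ChU.\tag{C.5}$$

To handle large residuals, write

$$\phi_e(u_l)r_l=\phi_e(1)r_l-g_l.$$

Since $|g_l|\le C|r_l|(1-F(|r_l|))$, Markov's inequality gives the pointwise bounds $|g_l|\le C\nu$ and $|g_lr_l|\le C\nu^2$.

By Step 1, (C.5) and Bessel's inequality, $\hat p_{l,e}$ is within $CU$ of the coefficient vector

$$\delta^{-1}\big(\phi_e(1)\langle P_er_l,\hat X\rangle-\langle P_eg_l,\hat X\rangle\big).$$

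Here $\langle P_er_l,\hat X\rangle$ is within $E_l$ of $P_e\rho_l$. In the second term, replacing $\hat X$ by $X$ costs at most $C\nu\chi_l$. Now apply (C.1) to $g_l\,\alpha\cdot X$ for unit vectors $\alpha$, using $\|\alpha\cdot X\|\le1+\chi_l$ and $H_l\le2$. This gives

$$|\hat p_{l,e}-p_{l,e}|\le C(U+\nu\chi_l).\tag{C.6}$$

Next let

$$\hat\varsigma^2=h^{-1}\|\kappa_eP_er_lN_l\|^2=\hat\sigma_{l,e}^2+h|\hat p_{l,e}|^2,\qquad\varsigma^2=\sigma_{l,e}^2+h|p_{l,e}|^2\asymp\nu^2.$$

By Step 1 and (C.5), $\hat\varsigma^2$ is within $C(\nu+E_l)U$ of

$$\frac{\kappa_e}\delta\big(\phi_e(1)\|P_er_l\|^2-\langle P_eg_l,r_l\rangle\big).$$

Applying (C.1) to the bounded function $g_lr_l$ gives $|\hat\varsigma^2-\varsigma^2|\le C(\nu U+U^2)$. Considering $U\le\nu$ and $U>\nu$ separately, we get $|\hat\varsigma-\varsigma|\le CU$. With (C.2), this yields

$$|\hat\sigma_{l,e}-\sigma_{l,e}|\le CU\le C(Z_l+\sqrt{\tau_l}\,W_l),\qquad\frac{|\hat\sigma_{l,e}-\sigma_{l,e}|}{\sigma_{l,e}}\le CW_l.\tag{C.7}$$

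**Step 4: the bases.** Equations (2.5) and (2.6) have the same left side. Subtracting them gives

$$X_{a,e}-\hat X_{a,e}=\frac{\hat\sigma_{a,e}-\sigma_{a,e}}{\sigma_{a,e}}\hat X_{a,e}+\sqrt h\,\frac{\hat p_{a,e}\cdot\hat X-p_{a,e}\cdot X}{\sigma_{a,e}}.$$

By (C.6) and Lemma 2.1(a), the last fraction has norm at most $C(W_a+\chi_a)$. For the Gaussian nodes in $V_l$, we have $\sum_v\|X_v-\hat X_v\|^2\le CG_l^2$. Put

$$\Sigma_l=Z_l^2+\sum_{a<l}h(W_a^2+\chi_a^2).$$

Let $\alpha\in\mathbb R^{V_l}$ have root coordinates $\alpha_{a,e}$. Orthonormality of the $\hat X_{a,e}$ and the Cauchy–Schwarz inequality give

$$\|\alpha\cdot(X-\hat X)\|^2\le3\sum_{0\le a<l}\sum_{e\text{ active}}\alpha_{a,e}^2\Big(\frac{\hat\sigma_{a,e}-\sigma_{a,e}}{\sigma_{a,e}}\Big)^2+C|\alpha|^2\Sigma_l.\tag{C.8}$$

In particular, $\chi_l^2\le C(W_l^2+\Sigma_l)$.

Now take $\alpha=\gamma_l$ or $\alpha=B\gamma_l$, so that $|\alpha|^2\le Ct_l$. By (A.1), $\alpha_{a,e}=O(\sqrt h\,\sigma_{a,e})+\alpha'_{a,e}$, where

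$$\sum_{a\ge l'}\sum_e(\alpha'_{a,e})^2\le Ct_l(t_l-t_{l'})\qquad\text{for every }0\le l'<l.$$

Since $W_a$ is nondecreasing, summation by parts gives

$$\sum_{a,e}(\alpha'_{a,e})^2W_a^2\le Ct_l\sum_{a<l}hW_a^2.$$

In (C.8), use the first estimate of (C.7) for the terms $O(\sqrt h\,\sigma_{a,e})$, and the second for the terms $\alpha'_{a,e}$. Since $J\beta\cdot(X-\hat X)=o(1)$, we obtain $E_l^2\le C\tau_l\Sigma_l$. Therefore $W_l^2+\chi_l^2\le C(Y_l^2+\Sigma_l)$, and the discrete Gronwall inequality gives

$$W_l\le C(Y_l+Z_l).\tag{C.9}$$

**Step 5: the iterates.** Let $\zeta_k=(y_{k+1}-c_{k+1})-(y_k-c_k)$, with $k$ in window $a$. It is supported on $S_k$. By (2.4), $\|\zeta_k\|\le C\|\omega_k1_{S_k}\|$, where, entrywise,

$$\omega_k=|R_k-r_a|+|r_a|N_{(k)}+1_{\{t_a<\sqrt h\}}|P_1r_a|+o(1)|R_k|.$$

This vector is known before iteration $k$. By (C.2), (C.3) and Lemma 2.1(a),

$$\|\omega_k\|^2/\tau_a\le C\big(W_a^2+1_{\{t_a<\sqrt h\}}\big).$$

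Since $\pi_{k,i}\le C/n$, we have

$$\mathbb E_k\|\zeta_k\|^2\le(C/n)\|\omega_k\|^2,\qquad\|\mathbb E_k\zeta_k\|\le(C/n)\|\omega_k\|.$$

The second estimate follows from $\langle w,\zeta_k\rangle\le C\|w1_{S_k}\|\,\|\omega_k1_{S_k}\|$ for each fixed $w$.

The weights $\tau_a$ increase. By summation by parts, $Y_l$ is at most twice the largest norm of a partial sum of the vectors $\zeta_k/\sqrt{\tau_a}$ through window $l$. Apply Doob's inequality to the martingale part of these sums, and the Cauchy–Schwarz inequality to their $O(n)$ conditional means. This gives

$$\mathbb EY_l^2\le C\sqrt h+C\sum_{a\le l}h\,\mathbb EW_a^2.$$

Insert this in (C.9), absorb the term $a=l$ for small $h$, and apply Gronwall's inequality again. The result is $\mathbb EW_l^2\le C\,\mathbb EZ_l^2$. ∎

## Appendix D. Proof of Lemma 2.4

Let $M_i$ count the uses of an active index $i$ in window $l$. Condition on $A$, the normal vectors, and the whole run before this window. By the chain rule, convexity and data processing, $n(\mathcal K_{l+1}-\mathcal K_l)$ is at most the expected relative entropy of $M$ with respect to independent Poisson variables of means $\lambda_{l,i}$.

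The indices of one list are dependent, so we first group indices into classes with the same side and record. Let $M_\omega$ and $\lambda_\omega$ be the totals of $M_i$ and $\lambda_{l,i}$ over a class $\omega$. The entropy of $M$ is the entropy of the class totals plus a conditional entropy. We bound these separately.

Write $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. The elementary bound $\mathrm{kl}(x,1)\le C(1+\log_+x)(\sqrt x-1)^2$ gives

$$\mathrm{kl}(x,y)\le C\log(2/\varepsilon_l)(\sqrt x-\sqrt y)^2\qquad(0\le x\le C,\ y\ge\varepsilon_l/2).\tag{D.1}$$

Put

$$\Theta_{k,e}=\log(2/\varepsilon_l)\big(\varepsilon_l+\|P_e(\hat u_k-u_l)\|^2\big).$$

**Class totals.** The relative entropy of a discrete law is at most the expectation of minus the logarithm of the reference probability. By Stirling's formula, the totals therefore contribute at most

$$\sum_\omega\big(\mathbb E\,\mathrm{kl}(M_\omega,\lambda_\omega)+O(\log n)\big).$$

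The compensator $\bar M_\omega=\sum_k\sum_{i\in\omega}\pi_{k,i}$ satisfies $\mathbb E(M_\omega-\bar M_\omega)^2\le Cn$. Replacing $M_\omega$ by $\bar M_\omega$ changes its term by $O((1+|M_\omega-\bar M_\omega|)\log n)$. There are only $(\log n)^{O(1)}$ classes, so the total change has expectation $o(n)$.

The log-sum inequality, (2.3), (D.1) and the Lipschitz continuity of $\sqrt{\phi_e}$ now give

$$\sum_\omega\mathrm{kl}(\bar M_\omega,\lambda_\omega)\le\sum_k\sum_i\mathrm{kl}(\pi_{k,i},\lambda_{l,i}/L)\le C\sum_{k,e}\Theta_{k,e}+o(n).$$

**Allocation within classes.** Consider a second reference law, under which all lists in the window are independent. A list $(i_1,\dots,i_q)$ on side $e$, with repetitions allowed, has probability proportional to

$$w(i_1,\dots,i_q)=n_e^{-q}\big(\psi_e(u_{l,i_1},\dots,u_{l,i_q})+\varepsilon_l\big).$$

This weight depends only on the classes of the entries. Given those classes, the entries are independent and uniform within them. Hence the conditional law of $M$ given its class totals is the same as under the Poisson law.

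By data processing, the conditional entropy in question is at most the relative entropy of the sequence of lists with respect to this second reference. By the chain rule, the latter is a sum over $k$ and $e$. Each term is at most the expectation of $\sum\mathrm{kl}(\pi,w)$, where $\pi$ is the probability (2.2) and the sum is over lists. The normalization of $w$ is accounted for by $\log x\le x-1$.

Lists with repetitions contribute $O(1/n)$. For the other lists, (D.1) and the Lipschitz continuity of $\sqrt{\psi_e}$ give the bound $C\Theta_{k,e}+o(1)$.

Both contributions are thus at most $C\sum_{k,e}\mathbb E\Theta_{k,e}+o(n)$. The window has at most $hn$ iterations, and the lemma follows. ∎
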